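\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}_\lambda}
\newcommand{\Risk}{\mathrm{Risk}}
\newcommand{\adv}{\mathrm{adv}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\def\header{\vspace{2.5mm}\noindent}

\begin{document}

\title{When Is Locally Private SGD Optimal for Linear Models? Near-Tight Bounds for Small Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang et al.\ train linear regression, logistic regression and SVM models under $\epsilon$-local differential privacy (LDP) by running stochastic gradient descent (SGD) on perturbed gradients. With features in $[-1,1]^d$ and regularization parameter $\lambda$, a minor variant of their method predicts within $\alpha$ of the regularized optimum using $O(d^2/(\lambda\alpha\epsilon^2))$ users. We determine how far this guarantee can be improved when $d$ is large, $\epsilon\le1$, $\alpha\le1/10$, and $\lambda$ is at most a small constant times $\alpha$. For all three models, with the predictor's loss capped at a constant, the optimal number of users is $\min\{d^2/(\lambda\alpha),\,d^3/\alpha^2\}/\epsilon^2$ up to logarithmic factors. Our main result is the lower bound. It allows arbitrary adaptive randomizers, arbitrary predictors, and users who divide their budget among many iterations. It shows that SGD is optimal up to a constant when $\lambda\ge\alpha d^{-1+\eta}$ for fixed $\eta>0$, and up to logarithmic factors down to $\lambda=\alpha/d$. For smaller $\lambda$, we give a protocol with three bits per user whose dependence on $1/\lambda$ is polylogarithmic.
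\end{abstract}

\section{Introduction}\label{sec:intro}

Under local differential privacy (LDP), an aggregator sees only messages that users have randomized themselves. Wang et al.~\cite{Wang19} design LDP mechanisms for tuples in $[-1,1]^d$ and apply them to gradients. This gives a private version of stochastic gradient descent (SGD) for three $\ell_2$-regularized models: linear regression, logistic regression and SVM. They set the regularization parameter to $\lambda=10^{-4}$ and judge the models by prediction error. They also argue that dividing a user's budget $\epsilon$ among several iterations does not help their algorithm.

The standard analysis of such an algorithm requires $O(d^2/(\lambda\alpha\epsilon^2))$ users for accuracy $\alpha$. The factor $d^2/\epsilon^2$ is the cost of estimating one gradient. The question is whether it must be multiplied by $1/\lambda$, which is the largest factor in the experiments of~\cite{Wang19}.

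The classical lower bounds for private optimization~\cite{DJW13,ACMT21} do not answer this question, because they constrain or penalize the norm of the output. An aggregator who only needs to predict well may rescale its output, learn a preconditioner, or use a nonlinear model. Without privacy, $O(d/\alpha^2)$ records suffice to compete with every linear classifier, whatever its norm. With privacy, for constant $\alpha$ and $\lambda\ge1/d$, we know of no earlier lower bound for prediction that exceeds order $d^2/\epsilon^2$.

This paper shows that the factor $1/\lambda$ is necessary down to $\lambda\approx\alpha/d$, and no further. First, we prove a lower bound that matches SGD above this threshold. It covers protocols that never compute a gradient and protocols that return to the same user many times. Second, we give a protocol that improves on the SGD guarantee once $\lambda$ is below the threshold by logarithmic factors. Table~\ref{tab:main} lists the results.

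\begin{table}[t]
\centering
\caption{Bounds on $\epsilon^2$ times the optimal number of users, for each of the three models (Definition~\ref{def:n}). They assume large $d$, $\epsilon\le1$, $\alpha\le1/10$ and $\lambda\le c\alpha$. Here $b=\log(2d/(\lambda\epsilon))$. In the first row, $\eta>0$ is fixed and the constants depend on it.}
\label{tab:main}
\renewcommand{\arraystretch}{1.8}
\begin{tabular}{|l|l|l|}
\hline
Setting & Lower bound & Upper bound\\ \hline
$\lambda\ge\alpha d^{-1+\eta}$ & $\Omega\big(\frac{d^2}{\lambda\alpha}\big)$ & $O\big(\frac{d^2}{\lambda\alpha}\big)$, SGD\\ \hline
$\lambda\ge\alpha/d$ & $\Omega\big(\frac{d^2}{\lambda\alpha\log^9d}\big)$ & $O\big(\frac{d^2}{\lambda\alpha}\big)$, SGD\\ \hline
$\lambda\le\alpha/d$ & $\Omega\big(\frac{d^3}{\alpha^2\log^9d}\big)$ & $O\big(\frac{d^2(d+b)b}{\alpha^2}\big)$, Alg.~\ref{alg:main}\\ \hline
\end{tabular}
\end{table}

The hard records are of the mixed type studied in~\cite{Wang19}. Each has a few categorical attributes and many numeric ones. Every category adds a large unknown offset to the numeric attributes, and the label adds a small shift. A linear model can subtract the offsets, but for the aggregator they act as noise. The difficulty is that they are fixed, so an adaptive aggregator can learn them in directions of its choice. We show that it can do so in only a few directions, because the offsets of each attribute are in turn masked by those of the others.

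Section~\ref{sec:prelim} defines the problem. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:upper} presents the protocol for small $\lambda$. Section~\ref{sec:related} discusses related work, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

Each of $n$ users holds an independent record $(x,y)$ from an unknown distribution $P$, with $x\in[-1,1]^d$. We consider three losses for a prediction $t$:
\begin{enumerate}
\item linear regression: $\ell(t,y)=(t-y)^2$, with $y\in[-1,1]$;
\item logistic regression: $\ell(t,y)=\log(1+e^{-yt})$, with $y=\pm1$;
\item SVM: $\ell(t,y)=\max\{0,1-yt\}$, with $y=\pm1$.
\end{enumerate}
A randomizer is $\epsilon$-LDP if changing its input changes the probability of every event by a factor of at most $e^\epsilon$. Throughout, $0<\epsilon\le1$.

\begin{definition}[protocol]\label{def:protocol}
An $\epsilon$-LDP protocol has a fixed finite number of steps. At step $t$, the aggregator uses its own randomness and the earlier messages to choose a user, a budget $\epsilon_t\ge0$, and an $\epsilon_t$-LDP randomizer. The user applies it to her record and sends the result. The budgets of each user always sum to at most $\epsilon$. The output is a measurable predictor $h:[-1,1]^d\to\R$.
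\end{definition}

The benchmark is the population version of the objective in~\cite{Wang19}, and the predictor is judged by its capped loss:
\begin{align*}
\OPT(P)&=\min_{\beta\in\R^d}\ \E_P\,\ell(\ip{\beta,x},y)+\tfrac\lambda2\|\beta\|^2,\\
\Risk_P(h)&=\E_P\min\{4,\ell(h(x),y)\}.
\end{align*}

\begin{definition}[optimal number of users]\label{def:n}
Let $n^*$ be the least $n$ for which some $\epsilon$-LDP protocol satisfies $\E\,\Risk_P(h)\le\OPT(P)+\alpha$ for every $P$.
\end{definition}

For linear regression and SVM, the cap does not affect $n^*$, since predictions can be clipped to $[-1,1]$. In all cases, a lower bound on $n^*$ also applies to the uncapped loss and to minimizing the regularized objective itself.

We write $\|\cdot\|$ for the Euclidean or operator norm, $P[q]$ for $\E_Pq$, and $\Delta V_t$ for $V_t-V_{t-1}$. We set $\sgn0=1$. A scalar added to a matrix stands for that multiple of the identity $I$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

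We use three standard facts. First, if $0=V_0\preceq V_1\preceq\cdots\preceq V_T$ and $\tau>0$, concavity of $\log\det$ gives
\begin{equation}\label{eq:potential}
\sum_{t\le T}\tr\big((\tau+V_t)^{-1}\Delta V_t\big)\le\log\det(I+V_T/\tau).
\end{equation}
Second, if $w\sim\mathcal N(0,I)$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:shift}
\big(\E\,\phi(w+v)\big)^2\le e^{\|v\|^2}\,\E\,\phi(w)^2.
\end{equation}
The third is Kashin's representation~\cite{LV10}. There is a constant $C_K$ such that, for every $k$, some $k\times2k$ matrix $U$ with orthonormal rows has the following property: each $\zeta\in\R^k$ equals $Ux'$ for some $x'$ with $\|x'\|_\infty\le C_K\|\zeta\|/\sqrt k$.

\section{A Lower Bound Matching SGD}\label{sec:lower}

\subsection{Existing Solution}\label{sec:sgd}

For logistic regression and SVM, let $\tilde\ell=\ell$. For linear regression, let $\tilde\ell=\ell$ when $|t-y|\le2$, and $\tilde\ell=4|t-y|-4$ otherwise. Then $\tilde\ell$ is convex and $4$-Lipschitz in $t$, and
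\[
\min\{4,\ell\}=\min\{4,\tilde\ell\}\le\tilde\ell\le\ell.
\]
We run the SGD of~\cite{Wang19} on $\tilde\ell$, with one user per iteration, projection and averaging. The aggregator adds the gradient of the regularizer itself.

\begin{lemma}\label{lem:sgd}
For $\lambda,\alpha\le1$, we have $n^*=O(d^2/(\lambda\alpha\epsilon^2))$.
\end{lemma}
\begin{proof}
A subgradient of $\beta\mapsto\tilde\ell(\ip{\beta,x},y)$ lies in $[-4,4]^d$. After scaling, Algorithm~4 of~\cite{Wang19} gives an unbiased $\epsilon$-LDP estimate of it with second moment $O(d^2/\epsilon^2)$. This bound survives adding $\lambda\beta$ on the ball $\|\beta\|^2\le2/\lambda$, which contains the minimizer. For a $\lambda$-strongly convex objective and gradient estimates of second moment at most $G^2$, projected SGD with weighted averaging has expected error at most $2G^2/(\lambda(n+1))$~\cite{LSB12}.
\end{proof}

Our main result limits any improvement of Lemma~\ref{lem:sgd}.

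\begin{theorem}\label{thm:lower}
There are constants $c,d_0$ with the following property. Let $d\ge d_0$, let $s$ be an integer with $4\le s\le\log d$, and let $\alpha\le1/10$ and $0<\lambda\le c\alpha/s^4$. For each of the three losses,
\[
n^*\ge\frac{c\,d^2}{s^6\alpha^2\epsilon^2}\,
\min\Big\{\frac\alpha\lambda,\ \frac{d^{1-3/s}}{\log^3d}\Big\}.
\]
For SVM, the bound remains valid if $\Risk_P(h)$ is replaced by the misclassification rate of $\sgn h$.
\end{theorem}

\begin{corollary}\label{cor:lower}
The lower bounds in Table~\ref{tab:main} hold.
\end{corollary}
\begin{proof}
If $\alpha/\lambda\le d^{1/5}$, take $s=4$. Otherwise, for large $d$, every $s$ between $4$ and $\log d$ is allowed. Take $s=\max\{4,\lceil6/\eta\rceil\}$ for the first row and $s=\lfloor\log d\rfloor$ for the others.
\end{proof}

\subsection{Hard Distributions with Mixed Attributes}

Let $m=\lfloor(d-1)/(2s+2)\rfloor$. There are $s$ categorical attributes, with disjoint sets of categories $A_1,\dots,A_s$, each of size $m$. The unknown parameter $\theta=(X,v)$ consists of independent vectors in $\R^m$: an \emph{offset} $X_i\sim\mathcal N(0,L^2I)$ for each category $i$, and a \emph{signal} $v\sim\mathcal N(0,R^2I/m)$. Here $L\ge1$, and $R$ is an absolute constant fixed below.

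For a tuple $J\in A_1\times\dots\times A_s$, let $X_J=\sum_aX_{J_a}$. A \emph{hard record} $(J,y,z)$ has uniform $J$, uniform $y=\pm1$, and
\[
z=X_J+yv+\xi,\qquad\xi\sim\mathcal N(0,2I),
\]
where $J,y,\xi$ are independent. Call its law $H_\theta$.

To obtain features in $[-1,1]^d$, let $k=(s+1)m$. Form $\zeta\in\R^k$ from the $s$ one-hot vectors of $J$, each multiplied by $\sqrt m$, followed by $z/L$. If $\|\zeta\|^2>300k$, set $x=0$. Otherwise, let $x$ be the shortest Kashin representation of $\zeta$, divided by $18C_K$ and padded with zeros. Thus $x$ is a function of $(J,z)$, and $x_d=0$.

\begin{lemma}\label{lem:benchmark}
For a suitable $R$ and all large $m$, there are vectors $\beta_\theta$ with last coordinate zero such that
\[
\E_\theta\E_{H_\theta}\,\ell(\ip{\beta_\theta,x},y)\le0.05,
\qquad\E_\theta\|\beta_\theta\|^2\le CsL^2.
\]
\end{lemma}
\begin{proof}
If $\|v\|<R/2$, take $\beta_\theta=0$. This has probability at most $0.01$ for large $m$. Otherwise consider
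\[
\frac{\ip{v,z-X_J}}{\|v\|^2}=y+\frac{\ip{v,\xi}}{\|v\|^2}.
\]
This is a linear function of $\zeta$. Averaged over $X$, its coefficient vector has squared norm $(s+1)L^2/\|v\|^2$. Multiply that vector by $18C_KU^\top$ to obtain $\beta_\theta$, and by a further factor of $5$ for the logistic loss.

The noise on the right has variance at most $8/R^2$. Since $\log(1+e^{-5})<0.01$, a large constant $R$ makes the expected loss of this prediction at most $0.02$. Finally, $\E\|\zeta\|^2\le3k$, so $\|\zeta\|^2>300k$ has probability at most $0.01$. In both exceptional cases the prediction is zero and the loss is at most $1$.
\end{proof}

Users draw their records from $P_\theta=(1-p)P_0+pH_\theta$, where $P_0$ does not depend on $\theta$. Define the \emph{advantage} of the output by $\adv=\E_{H_\theta}[y\sgn h(x)]$.

\begin{lemma}\label{lem:adv}
There are constants $c_2,m_0$ such that the following holds for every $P_0$ and every $\epsilon$-LDP protocol. If $m\ge m_0$, $s\ge4$ and
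\begin{equation}\label{eq:K}
K:=1+\frac{np^2\epsilon^2}{m^2}\le\frac{c_2}{s^3}\min\Big\{L^2,\ \frac{m^{1-3/s}}{\log^3m}\Big\},
\end{equation}
then $\E\,\adv\le0.2$, where the expectation includes $\theta$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Set $p=10\alpha$ and $L^2=c_1\alpha/(s\lambda)$, where $c_1$ is small enough that $\frac\lambda2\E\|\beta_\theta\|^2\le0.05p$. The hypotheses ensure that $L\ge1$ and that the right side of \eqref{eq:K} is at least $2$. As $m=\Theta(d/s)$, every $n$ below the claimed bound satisfies \eqref{eq:K}. Hence, on average, $\sgn h$ misclassifies at least a fraction $0.4$ of the hard records.

Let $P_0$ have $x=0$ and uniform $y=\pm1$, and write $\ell_0=\ell(0,1)$. Every predictor has capped risk at least $\ell_0$ under $P_0$. This follows from convexity if the cap is inactive; otherwise the risk is at least $2$. Each misclassified hard record costs at least $\log2$. Therefore
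\begin{align*}
\E\,\Risk_{P_\theta}(h)&\ge(1-p)\ell_0+0.27p,\\
\E\,\OPT(P_\theta)&\le(1-p)\ell_0+0.1p.
\end{align*}
The difference exceeds $\alpha$, so the protocol fails for some $\theta$.

For the last claim, let $P_0$ have $x=(0,\dots,0,y)$, and set the last coordinate of $\beta_\theta$ to $1$. The average benchmark is at most $0.1p+\lambda/2$, while the average misclassification rate is at least $0.4p$.
\end{proof}

The rest of this section proves Lemma~\ref{lem:adv}. We fix the aggregator's randomness, so that $h$ is a function of the transcript. We will choose a small constant $c_0$, and then choose $c_2$ and $m_0$ in terms of $c_0$. Constants written $C$ do not depend on these three.

\subsection{Queries and Scores}

A \emph{query} is a measurable function $q(J,y,z)$ with $|q|\le1$. Below, $w\sim\mathcal N(0,I)$ and $y$ is a uniform sign. Let $\bar q(J,y,z)=\E_w\,q(J,y,z+w)$. This function is smooth in $z$, with $|\bar q|\le1$ and $\|\nabla\bar q\|\le1$. For a category $i$, define
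\[
g_{q,i}(y,w)=\E_{J\ni i}\,\nabla\bar q(J,y,X_J+w),
\]
where $J$ is uniform among the tuples containing $i$. Define $g_{q,0}$ in the same way with $J$ unrestricted. These vectors do not depend on $v$. Differentiation gives
\begin{equation}\label{eq:grad}
\begin{aligned}
\nabla_{X_i}H_\theta[q]&=m^{-1}\,\E_{y,w}\,g_{q,i}(y,w+yv),\\
\nabla_vH_\theta[q]&=\E_{y,w}\,y\,g_{q,0}(y,w+yv).
\end{aligned}
\end{equation}

Let $\sigma_{i,t}$ be the gradient in $X_i$ of the log-likelihood of the first $t$ messages. Let $\sigma_{0,t}$ be $1/m$ times its gradient in $v$. Write $\E_{t-1}$ for expectation given $\theta$ and the first $t-1$ messages.

\begin{lemma}\label{lem:score}
For each step $t$ there is a measure $\pi_t$ on queries, of mass $p^2\epsilon_t^2/m^2$ and determined by the earlier messages, with the following property. For every category $i$ and for $i=0$, we have $\E_{t-1}\Delta\sigma_{i,t}=0$ and
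\[
\E_{t-1}\,\Delta\sigma_{i,t}\Delta\sigma_{i,t}^\top\preceq
Ce^{\|v\|^2}\!\int\E_{y,w}\,g_{q,i}g_{q,i}^\top\,\pi_t(dq).
\]
\end{lemma}
\begin{proof}
Assume $\epsilon_t>0$. Let $\nu$ be the law of the message for a fixed reference record. Let $\rho_o(\cdot)\in[e^{-\epsilon_t},e^{\epsilon_t}]$ be the density of message $o$ relative to $\nu$, as a function of the record. Let $\varphi(\cdot)\in[1/e,e]$ be the product of the corresponding densities for this user's earlier messages.

Given the past, the user's record has law proportional to $\varphi P_\theta$. So the new message has density $f(o)=P_\theta[\varphi\rho_o]/P_\theta[\varphi]$, and
\[
\nabla_\theta f=p\,\frac{\nabla_\theta H_\theta[\varphi(\rho_o-1)]-(f-1)\nabla_\theta H_\theta[\varphi]}{P_\theta[\varphi]}.
\]
Here $f\ge1/e$ and $|f-1|\le2\epsilon_t$. The score increment $\nabla_\theta f/f$ has mean zero because $\int f\,d\nu=1$.

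Put half the mass of $\pi_t$ on $\varphi/3$, and half on $\varphi(\rho_o-1)/(6\epsilon_t)$ with $o\sim\nu$. The covariance of the increment is then at most
\[
Cm^2\int\nabla_\theta H_\theta[q]\,\nabla_\theta H_\theta[q]^\top\,\pi_t(dq).
\]
Now apply \eqref{eq:grad} and \eqref{eq:shift} in each fixed direction.
\end{proof}

To account for the predictor, append $m^2$ steps without messages. In each, $\pi_t$ puts mass $1/m^2$ on the query $q_h=y\sgn h(x)$. Every step has mass at most $1/m^2$, and the total mass is at most $K$.

\subsection{A Sampled Information Matrix}

We next define a matrix that records the directions in which the queries are sensitive. We build it from a small sample of categories, so that it stays constant when we differentiate in any other offset. Set
\[
\delta=m^{-1/s}/9,\quad N=\lceil\delta m\rceil,\quad r=\delta N,\quad\tau_0=c_0/r.
\]
For large $m$ and small $c_2$, we have $1\le r\le N\le2\delta m$, $K\le c_0N$, and $m^{-2}\le\tau_0\le c_0$.

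Draw uniform tuples $J^1,\dots,J^{2N}$, independently of each other, of $\theta$, and of the transcript. A category is \emph{listed} if it occurs in one of them. For $i\in A_a$, let $J[i]$ be $J$ with its $a$-th entry replaced by $i$. Define
\begin{align*}
\hat g_{q,i}(y,w)&=\frac1N\sum_{l\le N}\nabla\bar q\big(J^l[i],y,X_{J^l[i]}+w\big),\\
W_{i,t}&=\sum_{u\le t}\int\E_{y,w}\,\hat g_{q,i}\hat g_{q,i}^\top\,\pi_u(dq),\\
V^a_t&=\frac1N\sum_{l>N}W_{J^l_a,t},\qquad V_t=\sum_{a=1}^sV^a_t.
\end{align*}
Let $\hat g_{q,0}=N^{-1}\sum_{l>N}\hat g_{q,J^l_1}$, and define $W_{0,t}$ by the same formula. Jensen's inequality gives $\Delta W_{0,t}\preceq\Delta V_t$. All these estimates are averages of vectors of norm at most $1$. So, for fixed $\theta,q,y,w$ and every $i$, including $i=0$,
\begin{equation}\label{eq:sample}
\E\|\hat g_{q,i}-g_{q,i}\|^2\le4/N.
\end{equation}
The same bound holds for $i=J^l_a$ with $l>N$.

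Let $T$ be the first step at which $\log\det(I+V_t/\tau_0)\ge r$, or the last step if there is none. Write
\[
V=V_T,\quad B=\tau_0+V,\quad\Lambda=\log\det(I+V/\tau_0),
\]
and $\sigma_i=\sigma_{i,T}$. One step increases the log-determinant by at most $s/(m^2\tau_0)\le r$. Hence, for $\tau\ge\tau_0$,
\begin{equation}\label{eq:cap}
\tr\big(V(\tau+V)^{-1}\big)\le\Lambda\le2r.
\end{equation}
The quantities $T$ and $V_t$ are functions of the sampled tuples, the listed offsets, and the messages. Given the tuples and offsets, $V_t$ and $W_{i,t}$ are determined before message $t$.

The \emph{load} of a category $i\in A_a$ at time $t$ is
\[
\Gamma_{i,t}=\sum_{u\le t}\tr\big((\tau_0+V^a_u)^{-1}\Delta W_{i,u}\big),
\qquad\Gamma_i=\Gamma_{i,T}.
\]
The next two lemmas show that a small load implies a small score, and that large loads are rare.

\begin{lemma}\label{lem:self}
For each category $i$,
\[
\E\big[\sigma_i^\top B^{-1}\sigma_i\,\mathbf 1\{\Gamma_i\le2N\}\big]\le CN.
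\]
Moreover, $\E[\sigma_0^\top B^{-1}\sigma_0]\le Cr$.
\end{lemma}
\begin{proof}
Condition on $\theta$ and the tuples. Put $B_t=\tau_0+V_t$ and $S_t=\sigma_{i,t}^\top B_t^{-1}\sigma_{i,t}$. The matrix $B_t$ is known before message $t$, and $B_t^{-1}\preceq B_{t-1}^{-1}$. Lemma~\ref{lem:score} therefore gives
\[
\E_{t-1}S_t\le S_{t-1}+Ce^{\|v\|^2}\big(\tr(B_t^{-1}\Delta W_{i,t})+\varrho_t/\tau_0\big),
\]
where $\varrho_t=\int\E_{y,w}\|\hat g_{q,i}-g_{q,i}\|^2\,\pi_t(dq)$.

Sum over the steps with $t\le T$ and $\Gamma_{i,t}\le2N$. They form an initial segment, and membership of $t$ is decided before message $t$. The segment ends at $T$ when $\Gamma_i\le2N$. Since $V_t\succeq V^a_t$, the trace terms sum to at most $2N$. By \eqref{eq:sample}, averaging over the tuples bounds $\sum_t\varrho_t/\tau_0$ by $4K/(N\tau_0)\le4r$. As $\E e^{\|v\|^2}\le C$, the first claim follows.

For $i=0$, sum over all $t\le T$. The trace terms then sum to at most $2r$, by \eqref{eq:potential} and \eqref{eq:cap}.
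\end{proof}

\begin{lemma}\label{lem:bad}
Call a category $i$ \emph{bad} if it is listed or $\Gamma_i>N$. Let $J$ be a fresh uniform tuple. For each $a$, the probability that $J_b$ is bad for all $b\ne a$ is at most $m^{-1/2}$.
\end{lemma}
\begin{proof}
Condition on $\theta$, the full transcript, and $J^1,\dots,J^N$. This fixes $W_{i,t}$ for every category $i$. Call $J_b$ \emph{exceptional} if some time $t$, called a witness, satisfies
\[
\log\det(I+V^b_t/\tau_0)\le2r\quad\text{and}\quad\Gamma_{J_b,t}>N.
\]
A bad category is listed or exceptional. The event that $J_b$ is listed or exceptional depends only on $J_b,J^{N+1}_b,\dots,J^{2N}_b$. These events are therefore independent across $b$.

Rename those $N+1$ independent categories $i_0,\dots,i_N$. Call position $l$ exceptional if $i_l$ is exceptional when $V^b$ is built from the other $N$ positions. We claim that at most $1+4r$ positions are exceptional.

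Choose an exceptional position $l^*$ with the latest witness $t^*$. Put $V'_t=N^{-1}\sum_{l\ne l^*}W_{i_l,t}$ and
\[
\Gamma'_l=\sum_{t\le t^*}\tr\big((\tau_0+V'_t)^{-1}\Delta W_{i_l,t}\big).
\]
By \eqref{eq:potential}, $\sum_{l\ne l^*}\Gamma'_l\le2rN$. So at most $4r$ of these positions have $\Gamma'_l>N/2$.

Take any other $l\ne l^*$, and any $t\le t^*$. Monotonicity of $V'_t$ gives $\tr((\tau_0+V'_t)^{-1}W_{i_l,t})\le N/2$. Hence $W_{i_l,t}/N\preceq(\tau_0+V'_t)/2$. The matrix $\tau_0+V^b_t$ built without position $l$ thus dominates $(\tau_0+V'_t)/2$. So the load of $i_l$ up to $t^*$ is at most $2\Gamma'_l\le N$, and $l$ is not exceptional. This proves the claim.

By symmetry, $J_b$ is exceptional with probability at most $(1+4r)/(N+1)\le5\delta$. It is listed with probability at most $2N/m\le4\delta$. Finally, $(9\delta)^{s-1}\le m^{-1/2}$.
\end{proof}

\subsection{Bounding the Number of Sensitive Directions}

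The following lemma is the main step. The gradients that make up $V$ are averages over offsets. Integration by parts expresses them through the scores of those offsets, and Lemma~\ref{lem:self} bounds the scores in terms of $V$ again.

\begin{lemma}\label{lem:dim}
If \eqref{eq:K} holds with $c_2$ small enough, then $\E\Lambda\le c_0r$.
\end{lemma}
\begin{proof}
Let $\omega=(q,a,l,y,w)$. Give it the product measure $\mu$ formed from $\sum_{t\le T}\pi_t$, counting measure on $a\le s$, the uniform law on $N<l\le2N$, and the law of $(y,w)$. Its mass is at most $sK$. Write $i(\omega)=J^l_a$ and $\hat g(\omega)=\hat g_{q,i(\omega)}(y,w)$, and define $g(\omega)$ likewise. Then $V=\int\hat g\hat g^\top d\mu$.

Fix $\tau\ge\tau_0$, and let $Z(\omega)=(\tau+V)^{-1}\hat g(\omega)$. We will bound
\[
D(\tau)=\E\tr\big(V(\tau+V)^{-1}\big)=\E\int\ip{\hat g,Z}\,d\mu.
\]
Since $\int ZZ^\top d\mu=V(\tau+V)^{-2}$, we have
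\begin{equation}\label{eq:Z}
\E\int\|Z\|^2d\mu\le\frac{D(\tau)}\tau,\qquad
\int\|Z\|^2d\mu\le\frac{2r}{\tau_0}.
\end{equation}
Also $\int ZZ^\top d\mu\preceq B^{-1}$. So, whenever $|\phi|\le1$, Cauchy--Schwarz gives
\begin{equation}\label{eq:Zop}
\Big\|B^{1/2}\int\phi Z\,d\mu\Big\|\le\sqrt{sK}.
\end{equation}

\header\textbf{Step 1: removing the sampling error.}
Apply \eqref{eq:sample} to all steps, including those after $T$. Together with \eqref{eq:Z}, this gives
\begin{equation}\label{eq:step1}
\E\int\ip{\hat g-g,Z}\,d\mu\le\sqrt{\frac{4sK}N\cdot\frac{D(\tau)}\tau}.
\end{equation}

\header\textbf{Step 2: selecting a category of small load.}
Fix a smooth function $\chi:\R\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Let $\chi_j=0$ if $j$ is listed, and $\chi_j=\chi(\Gamma_j/N)$ otherwise. For a tuple $J$ and an attribute $a$, let
\[
\Pi_b(J)=\prod_{b'<b,\ b'\ne a}(1-\chi_{J_{b'}}).
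\]
Then $1=\sum_{b\ne a}\chi_{J_b}\Pi_b(J)+\Pi_{s+1}(J)$.

For $j\in A_b$, set $\phi_j(\omega)=0$ if $b=a$. Otherwise, with $i=i(\omega)$, set
\[
\phi_j(\omega)=\E_{J\ni j}\big[\Pi_b(J)\,\bar q\big(J[i],y,X_{J[i]}+w\big)\big].
\]
Thus $|\phi_j|\le1$. Suppose $j$ is unlisted and the messages are held fixed. Then $T$, $\mu$, $Z$, and all $\chi_{j'}$ with $j'\ne j$ do not depend on $X_j$. Inserting the partition of unity into the definition of $g$ gives
\begin{equation}\label{eq:decomp}
g=\frac1m\sum_{j\text{ unlisted}}\chi_j\nabla_{X_j}\phi_j+g',
\quad\|g'\|\le\E_J\Pi_{s+1}(J).
\end{equation}
The bound on $\|g'\|$ depends on $\omega$ only through $a$. By Lemma~\ref{lem:bad}, its expectation is at most $m^{-1/2}$. Using \eqref{eq:Z} and $r\le m$,
\begin{equation}\label{eq:step2}
\E\int\ip{g',Z}\,d\mu\le s\sqrt{2K/\tau_0}.
\end{equation}

We also need the gradient of $\chi_j$. For unlisted $j$, the vector $\hat g_{q,j}$ depends on $X_j$ and $w$ only through $X_j+w$. So $\Gamma_j=\E_wF(X_j+w)$ for a function with $0\le F\le K/\tau_0\le m^3$. For a unit vector $e$ and $u=\sqrt{6\log m}$,
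\begin{align*}
\ip{e,\nabla_{X_j}\Gamma_j}&=\E_w\big[\ip{e,w}F(X_j+w)\big]\\
&\le u\Gamma_j+m^3\,\E(\ip{e,w}-u)_+\le u\Gamma_j+1.
\end{align*}
As $\chi'$ vanishes beyond $2$, we get $\|\nabla_{X_j}\chi_j\|\le C\sqrt{\log m}$.

\header\textbf{Step 3: integrating by parts.}
Let $\psi_j=\int\phi_jZ\,d\mu$. Its divergence in $X_j$ is $\int\ip{\nabla_{X_j}\phi_j,Z}\,d\mu$. Fix the tuples, an unlisted $j$, and all parameters except $X_j$. Relative to the reference laws in Lemma~\ref{lem:score}, the joint density of $X_j$ and the transcript stopped at $T$ is the Gaussian prior times the stopped likelihood. Its logarithmic gradient is $\sigma_j-X_j/L^2$. The likelihood, $\chi_j$ and $\psi_j$ are bounded and have bounded derivatives. Hence
\begin{align*}
\E[\chi_j\operatorname{div}_{X_j}\psi_j]
={}&L^{-2}\,\E[\chi_j\ip{X_j,\psi_j}]-\E[\chi_j\ip{\sigma_j,\psi_j}]\\
&-\E\ip{\nabla_{X_j}\chi_j,\psi_j}.
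\end{align*}
Sum over unlisted $j$, divide by $m$, and average over the tuples. By \eqref{eq:Zop} and Lemma~\ref{lem:self}, the second terms contribute at most $Cs\sqrt{sKN}$. By \eqref{eq:Zop} and the gradient bound, the third terms contribute at most $Cs\sqrt{sK\log m/\tau_0}$.

For the first terms, view $X$ as an $m\times sm$ matrix. For every $\omega$, we have $\|\sum_j\chi_j\phi_j(\omega)X_j\|\le\|X\|\sqrt{sm}$. The standard bound for Gaussian matrices is $\E\|X\|^2\le CsmL^2$. With \eqref{eq:Z}, the first terms contribute at most
\[
C\sqrt{\frac{s^3K}{L^2}\cdot\frac{D(\tau)}\tau}.
\]

\header\textbf{Step 4: integrating over $\tau$.}
Combining these bounds with \eqref{eq:step1}--\eqref{eq:step2} gives $D(\tau)\le E_1+\sqrt{E_2D(\tau)/\tau}$, where
\[
E_1=C\sqrt{\frac{s^3KN\log m}{c_0}},\qquad
E_2=Cs^3K\Big(\frac1{L^2}+\frac1N\Big).
\]
Thus $D(\tau)\le2E_1+E_2/\tau$. For $\tau\ge1$, we use $D(\tau)\le\E\tr V/\tau\le sK/\tau$ instead. Therefore
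\[
\E\Lambda=\int_{\tau_0}^\infty D(\tau)\,\frac{d\tau}\tau
\le4E_1\log m+\frac{E_2}{\tau_0}+sK.
\]
Dividing by $r=\delta N$,
\[
\frac{\E\Lambda}r\le C\sqrt{\frac{s^3K\log^3m}{c_0\,\delta^2N}}+\frac{E_2}{c_0}+\frac{sK}r.
\]
We have $N\ge r\ge\delta^2N\ge m^{1-3/s}/729$. By \eqref{eq:K}, the right side is at most $C(\sqrt{c_2/c_0}+c_2/c_0)$. This is at most $c_0$ when $c_2$ is small enough.
\end{proof}

\subsection{Bounding the Advantage}

\begin{proof}[Proof of Lemma~\ref{lem:adv}]
Let $M=\tau_0B^{-1}$, so that $0\preceq M\preceq I$. With the messages held fixed, neither $M$ nor $T$ depends on $v$. Integrating by parts in $v$, as in Step~3,
\[
(m/R^2)\,\E\ip{v,Mv}=\E\tr M+m\,\E\ip{\sigma_0,Mv}.
\]
By \eqref{eq:cap} and Lemma~\ref{lem:dim}, $\E\tr(I-M)\le c_0m$. By Lemma~\ref{lem:self},
\[
\E\|M\sigma_0\|^2\le\tau_0\,\E[\sigma_0^\top B^{-1}\sigma_0]\le Cc_0.
\]
Since $\E\|v\|^2=R^2$, it follows that
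\begin{equation}\label{eq:v}
\E\ip{v,(I-M)v}\le C\sqrt{c_0}.
\end{equation}
In words, little of the signal lies in the sensitive directions.

When $v=0$, the label of a hard record is independent of its features, so $H_{(X,0)}[q_h]=0$. Integrate \eqref{eq:grad} along the segment from $0$ to $v$ and use \eqref{eq:shift}. This gives
\[
|\adv|\le e^{\|v\|^2/2}\big(\E_{y,w}\ip{v,g_{q_h,0}}^2\big)^{1/2}.
\]
By \eqref{eq:sample}, replacing $g$ with $\hat g$ changes the expectation of the right side by at most $C/\sqrt N$.

Let $W=\E_{y,w}\,\hat g_{q_h,0}\hat g_{q_h,0}^\top$, so that $W\preceq I$. If $\Lambda<r$, then $T$ is the last step, and the appended steps give $W\preceq V$. In that case,
\begin{align*}
\|W^{1/2}v\|&\le\|V^{1/2}Mv\|+\|(I-M)v\|\\
&\le\sqrt{\tau_0}\,\|v\|+\ip{v,(I-M)v}^{1/2}.
\end{align*}
Lemma~\ref{lem:dim} gives $\Pr[\Lambda\ge r]\le c_0$, and $|\adv|\le1$ always. By \eqref{eq:v} and Cauchy--Schwarz,
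\[
\E|\adv|\le c_0+C\big(\sqrt{\tau_0}+c_0^{1/4}+N^{-1/2}\big).
\]
This is at most $0.2$ when $c_0$ is small and $m$ is large.
\end{proof}

\section{Improving on SGD for Smaller Regularization}\label{sec:upper}

Theorem~\ref{thm:lower} stops growing when $\lambda$ falls below about $\alpha/d$. We now show that $n^*$ stops growing there too, up to logarithmic factors. Apart from $\tilde\ell$, the notation of Section~\ref{sec:lower} is not used here.

Algorithm~\ref{alg:main} maintains a model $\beta_t$ and a preconditioner $Q_t$. When a user's preconditioned gradient is too long, she clips it and also reports its direction. The aggregator stretches $Q_t$ in that direction, which makes later clipping less likely. The parameters are
\[
G=16d,\quad\kappa=\alpha/d,\quad\bar d=d+\log n,\quad
\gamma=c_3\epsilon^2\kappa/\bar d,
\]
where $c_3$ is a small constant. For user $t$, let $f_t(\beta)=\tilde\ell(\ip{\beta,x},y)/4$.

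Numbers in $[-1,1]$ are sent with the one-bit mechanism of Duchi et al.~\cite{DJW18} (Algorithm~1 of~\cite{Wang19}). With budget $\epsilon/3$, its output is unbiased and has magnitude at most $7/\epsilon$.

Let $\mathcal S$ be the sphere whose radius makes $\E[\omega\sgn\ip{\omega,e}]=e$ for unit $e$ and uniform $\omega\in\mathcal S$. This radius is $1/\E|U_1|\le\sqrt{3d}$, where $U$ is a uniform unit vector.

\begin{algorithm}[t]
\caption{Private SGD with Rescaling.}\label{alg:main}
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{$n$ users and parameters $\lambda,\alpha,\epsilon$.}
\Output{a linear model.}
$\beta_1=0$ and $Q_1=\sqrt{\lambda/8}\,I$\;
\For{$t=1,\dots,n$}{
Publish $\beta_t$, $Q_t$ and independent uniform $\omega,\omega'\in\mathcal S$\;
User $t$ takes $g\in\partial f_t(\beta_t)$ and sets $u=Q_t^{-\top}g$ and $\iota=\mathbf 1\{\|u\|>G\}$\;
She sets $a=u/G$ if $\iota=0$, and $a=u/(2\|u\|)$ otherwise\;
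She sends reports $\xi_{t1},\xi_{t2},\xi_{t3}$, each with budget $\epsilon/3$, of the numbers $\|a\|\sgn\ip{\omega,u}$, $\frac\iota2\sgn\ip{\omega,u}\sgn\ip{\omega',u}$, and $\min\{1,f_t(\beta_t)\}$\;
$\hat a=\xi_{t1}\omega$ and $\hat H=\xi_{t2}\,\omega\omega'^\top$\;
$Y=\hat H-\big(\kappa+\frac1{2d}\tr\hat H\big)I$\;
$Q_{t+1}=(I+\gamma Y)Q_t$\;
$\beta_{t+1}=\beta_t-\gamma Q_{t+1}^{-1}\hat a$\;
}
Find the interval $\mathcal I\subseteq\{1,\dots,n\}$ minimizing $(\sum_{t\in\mathcal I}\xi_{t3}+w_{\mathcal I})/|\mathcal I|$, where $w_{\mathcal I}=\frac7\epsilon\sqrt{6|\mathcal I|\log n}$\;
\Return $\beta_t$ for a uniformly random $t\in\mathcal I$
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $0<\lambda,\alpha\le1$. Algorithm~\ref{alg:main} is $\epsilon$-LDP. If $\gamma n\ge d\log(16n/\lambda)/\alpha$, its expected risk is at most $\OPT(P)+80\alpha$ for every $P$. Consequently, for $\lambda\le\alpha$ and $b=\log(2d/(\lambda\epsilon))$,
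\[
n^*=O\Big(\frac{d^2(d+b)\,b}{\alpha^2\epsilon^2}\Big).
\]
\end{theorem}

Privacy follows from composition. For accuracy, let $\E_t$ denote expectation given the history before iteration $t$. Put $p_t=\E_t\iota$ and $\bar p=n^{-1}\sum_tp_t$. Given the user's record, $\hat a$ has mean $a$, and $\hat H$ has mean $H=2\iota aa^\top$. Since $\E\,\omega\omega^\top\preceq3I$, we have, for $\|e\|\le1$,
\begin{equation}\label{eq:mom}
\begin{gathered}
\|Y\|_F+\|\hat a\|\le Cd/\epsilon,\quad
\E_t\ip{e,Ye-\hat a}^2\le C/\epsilon^2,\\
\E_t\big[\|Ye\|^2+\|\hat a\|^2\big]\le Cd/\epsilon^2.
\end{gathered}
\end{equation}
For small $c_3$, we have $\|\gamma Y\|\le1/2$, so $\det Q_t>0$ for all $t$.

\begin{lemma}\label{lem:clip}
Under the conditions of Theorem~\ref{thm:upper}, $\E\bar p\le10\alpha$.
\end{lemma}
\begin{proof}
We have $\log\det(I+\gamma Y)\ge\gamma\tr Y-\gamma^2\|Y\|_F^2$ and $\E_t\tr Y=p_t/4-\alpha$. By \eqref{eq:mom},
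\[
\E\log\frac{\det Q_{n+1}}{\det Q_1}\ge\gamma n\,(\E\bar p/4-2\alpha).
\]
When $\iota=1$, we have $\tr(Q_t^\top HQ_t)=\|g\|^2/(2\|u\|^2)\le1/2$. Hence
\begin{align*}
\E_t\|Q_{t+1}\|_F^2&\le(1-2\gamma\kappa+C\gamma^2d/\epsilon^2)\|Q_t\|_F^2+\gamma\\
&\le\|Q_t\|_F^2+\gamma.
\end{align*}
So $\E\|Q_{n+1}\|_F^2\le2nd$. Now $\log\det Q\le\frac d2\log(\|Q\|_F^2/d)$. By Jensen's inequality, the left side of the first display is at most $\frac d2\log(16n/\lambda)\le\gamma n\alpha/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\beta^*$ attain $\OPT(P)$. Put $F^*=\E f_t(\beta^*)\le\OPT(P)/4$ and $F_t=\E_t\min\{1,f_t(\beta_t)\}$. Thus $4F_t$ is the risk of $\beta_t$. Let $e_t=Q_t(\beta_t-\beta^*)$. Since $\|\beta^*\|^2\le2/\lambda$, we have $\|e_1\|\le1/2$. Also,
\[
e_{t+1}=e_t+\gamma(Ye_t-\hat a).
\]
Write $\Delta_t=(\|e_{t+1}\|^2-\|e_t\|^2)/2$.

\header\textbf{Drift.}
Suppose $\|e_t\|\le1$. By convexity, $\ip{u,e_t}\ge f_t(\beta_t)-f_t(\beta^*)$. We claim that
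\[
\ip{e_t,He_t-a}\le\big(f_t(\beta^*)-\min\{1,f_t(\beta_t)\}+\iota\big)/G.
\]
This is immediate if $\iota=0$. If $\iota=1$, let $z=\ip{u,e_t}/\|u\|\in[-1,1]$. The left side is then $(z^2-z)/2\le\max\{0,-z\}\le f_t(\beta^*)/G$, which proves the claim. With \eqref{eq:mom}, we obtain
\begin{equation}\label{eq:drift}
\frac{\E_t\Delta_t}\gamma\le\frac{F^*-F_t+p_t}G-\Big(\frac{p_t}{4d}+\kappa\Big)\|e_t\|^2+\frac\kappa{16}.
\end{equation}

\header\textbf{Concentration.}
Let $\Delta'_t=\Delta_t\mathbf 1\{\|e_t\|\le1\}$ and $\vartheta=48\bar d$. For small $c_3$, \eqref{eq:mom} gives $\vartheta|\Delta'_t|\le1/2$ and $\E_t(\Delta'_t)^2\le C\gamma^2/\epsilon^2$. Therefore
\[
\E_t\exp\big(\vartheta(\Delta'_t-\E_t\Delta'_t)\big)\le\exp(C\vartheta^2\gamma^2/\epsilon^2).
\]
Apply Markov's inequality with failure probability $n^{-3}$ to each interval. With probability at least $1-1/n$, all intervals $\mathcal I$ satisfy
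\begin{equation}\label{eq:conc}
\sum_{t\in\mathcal I}(\Delta'_t-\E_t\Delta'_t)\le\frac{\gamma\kappa|\mathcal I|+1}{16}.
\end{equation}
By the Azuma--Hoeffding inequality, with probability at least $1-2/n$, all intervals also satisfy $|\sum_{\mathcal I}(\xi_{t3}-F_t)|\le w_{\mathcal I}$.

Assume both events. For small $c_3$, we have $2w_{\mathcal I}\le\alpha|\mathcal I|+G/(16\gamma)$. So the average of $F_t$ over the selected interval is at most
\begin{equation}\label{eq:select}
\alpha+\min_{\mathcal I}\frac1{|\mathcal I|}\Big(\sum_{t\in\mathcal I}F_t+\frac G{16\gamma}\Big).
\end{equation}

\header\textbf{Two cases.}
First suppose $\|e_t\|\le1$ for all $t$. Sum \eqref{eq:drift} over all iterations, and use \eqref{eq:conc} and $\sum_t\Delta_t\ge-1/8$. This gives
\[
\sum_tF_t\le n(F^*+\bar p+2\alpha)+\frac{3G}{16\gamma}.
\]
As $G/(4\gamma n)\le4\alpha$, \eqref{eq:select} is at most $F^*+\bar p+7\alpha$.

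Otherwise, let $t_1$ be the first time with $\|e_{t_1}\|>1$. Let $t_0$ be the last earlier time with $\|e_{t_0}\|\le1/2$. Since $|\Delta_{t_0}|\le1/16$, the interval $\mathcal I=\{t_0+1,\dots,t_1-1\}$ is nonempty and $\sum_{\mathcal I}\Delta_t\ge5/16$. On this interval $1/2<\|e_t\|\le1$, so the right side of \eqref{eq:drift} is at most $(F^*-F_t)/G-3\kappa/16$. By \eqref{eq:conc},
\[
\sum_{t\in\mathcal I}F_t\le|\mathcal I|F^*-\frac G{4\gamma}.
\]
Hence \eqref{eq:select} is at most $F^*+\alpha$.

By Lemma~\ref{lem:clip}, the expected risk is at most $4(F^*+17\alpha+3/n)\le\OPT(P)+80\alpha$. The bound on $n^*$ follows by replacing $\alpha$ with $\alpha/80$ and solving for $n$.
\end{proof}

\section{Related Work}\label{sec:related}

One line of work after~\cite{Wang19} optimizes the randomizer. Asi et al.~\cite{AFT22} identify the optimal unbiased randomizer for Euclidean unit vectors. Recent papers give optimality certificates for scalar mechanisms~\cite{Cert} and exact results at high privacy~\cite{Exact}. Theorem~\ref{thm:lower} bounds what any change of randomizer or optimizer can gain in the learning task.

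Duchi et al.~\cite{DJW13,DJW18} establish minimax rates for LDP estimation and convex optimization. Acharya et al.~\cite{ACMT21} treat adaptively randomized gradients, including the strongly convex case. These are the closest lower bounds. They concern parameter error or a constrained objective, whereas ours concerns the prediction loss of an unrestricted output. Daniely and Feldman~\cite{DF19} prove lower bounds for classification that grow with the inverse margin, for protocols whose label-dependent queries are non-adaptive.

Polynomial dependence on conditioning is known to be avoidable in related settings. The rescaled perceptron of Dunagan and Vempala~\cite{DV08} yields an LDP learner for separable data; see~\cite{DF19}. For convex losses of bounded range, Feldman et al.~\cite{FGV17} use $O(d^2\log(1/\alpha))$ statistical queries of tolerance $\Omega(\alpha/d)$, which translates to $\tilde O(d^4/(\alpha^2\epsilon^2))$ users. For well-specified models, Chen et al.~\cite{CLRS25} study LDP regression with ill-conditioned covariates. Chen and Rakhlin~\cite{CR25} obtain regret $\tilde O(\sqrt{d^3n}/\epsilon)$ for linear contextual bandits with a computationally inefficient method. Theorem~\ref{thm:upper} makes no assumption on how the labels depend on the features.

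Several of our tools are borrowed. Integration by parts against a prior underlies the van Trees method, which Barnes et al.~\cite{BCO20} apply to LDP. Lemma~\ref{lem:self} adapts the log-determinant argument of Lai and Wei~\cite{LW82}. Lemma~\ref{lem:bad} is a sequential variant of the exchangeability argument for leverage scores of Cohen et al.~\cite{CLM15}. To our knowledge, the hard distribution and the circular estimate in Lemma~\ref{lem:dim} are new. Algorithm~\ref{alg:main} combines Shor's space dilation~\cite{Shor85} with the hemisphere estimator of~\cite{DJW18}. Tracking the optimum inside a moving ellipsoid under noise also appears in the bandit method of Lattimore and Gy\"orgy~\cite{LG23}.

\section{Conclusion}\label{sec:conclusion}

For large $d$, $\epsilon\le1$, $\alpha\le1/10$ and $\lambda\le c\alpha$, each of the three learning tasks of Wang et al.\ needs $\min\{d^2/(\lambda\alpha),\,d^3/\alpha^2\}/\epsilon^2$ users, up to logarithmic factors. SGD attains the first term, and Algorithm~\ref{alg:main} attains the second. These are worst-case bounds with unoptimized constants, so they do not predict which method is better on a given dataset. We leave open the exact logarithmic factors, budgets $\epsilon>1$, and protocols whose privacy does not follow from adding per-step budgets~\cite{JMNR19}.

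\end{document}
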